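# A DIRECT PROOF THAT PARTIALLY OBSERVED MARKOV DECISION PROCESSES WITH SHORT HORIZON ARE PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

Papadimitriou and Tsitsiklis proved that deciding whether a partially observed Markov decision process can achieve a given expected cost is PSPACE-complete when the horizon is smaller than the number of states, even for stationary processes. We give a short proof that starts from the definition of PSPACE and uses neither Boolean formulas nor any other complete problem. The controller repeatedly names the midpoint of a computation, a coin selects one half, and the process remembers three tape cells at a secret location. Three possible observations suffice. The same description of Turing machines also gives one construction that proves the fully observed problem P-hard under the finite horizon, discounted, and average cost criteria.

*Key words.* Markov decision processes, partial observation, computational complexity, polynomial space.

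## 1. Introduction.

A problem is usually shown to be hard by a reduction from another hard problem. The whole proof is then a chain that begins with a Turing machine, and some links may serve only to pass in and out of an intermediate notation. Such links can sometimes be removed.

Our subject is the main theorem of Papadimitriou and Tsitsiklis on partially observed Markov decision processes [PT, Theorem 6]. It asserts that the finite horizon problem is PSPACE-hard, that this is already so for stationary processes whose horizon is smaller than the number of states, and that with such a horizon the problem lies in PSPACE. Their reduction is from quantified satisfiability (QSAT). The process secretly draws a clause, the controller sets the existential variables, chance sets the universal ones, and a cost is paid if the clause comes out false.

The simplest version of that reduction known to us is due to van der Vegt, Jansen and Junges [VJJ]. It is stated for processes with several hidden environments, one per clause, each having three states per variable and two terminal states. Lusena, Goldsmith and Mundhenk [LGM] start from stochastic satisfiability and hide a variable instead of a clause. Recent hardness proofs for related models also start from QSAT [BPSTJ, Ga].

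All these arguments rest on the theorem of Stockmeyer and Meyer [SM] that QSAT is PSPACE-hard. Written out, the shortest of them has five steps:

1. Describe a step of a Turing machine by a local rule.
2. Encode configurations by Boolean variables, and the rule by a formula.
3. Halve the computation recursively, adding universal variables so that the formula does not double at each level.
4. Move the quantifiers to the front, and reach conjunctive normal form by means of auxiliary variables.
5. Build a process from the clauses, and match its policies with strategies for the quantified formula.

In this paper we prove the theorem without formulas. Step 1 is kept, steps 2 and 4 disappear, and step 3 becomes a two-line induction, since a coin can choose the half to be examined. Step 5 is replaced by a process with one transition rule for writing a symbol and one for tossing the coin. Partial observation has a single purpose in this proof: it lets the process discard most of each configuration without the controller knowing which part was kept. For membership in PSPACE, [PT] sketch a nondeterministic search and then remove the nondeterminism; we evaluate one explicit expression by nested loops.

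The simplification concerns the proof as a whole. Step 5 of [VJJ], taken alone, is no longer than our reduction, but it needs the Stockmeyer–Meyer theorem before it, and ours needs only step 1.

The ingredients are known. The local rule underlies Cook's theorem [Co]. Halving is due to Savitch [Sa], and appears as alternation in [SM, CKS]. Replacing an opponent by a coin comes from [Pa], and drawing the final test in secret from [PT]. Secretly monitoring one place on the tape is the method of Reif's lower bound for games of incomplete information [Re] (see also [CDHR]), where plays may be exponentially long. Condon [Cn] similarly uses private coins to save space. The upper bound is ordinary dynamic programming over observation histories [SS], with unnormalized probabilities as, for example, in [Ga]. What we contribute is the combination of halving and secret monitoring into one reduction with short horizon, which we have not seen elsewhere.

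Definitions are in §2. In §3 we use the local rule to give a brief proof of the other hardness theorem of [PT], for fully observed processes. The main theorem is proved in §4, which does not depend on §3.

## 2. Definitions.

*Complexity.* P and PSPACE are the classes of languages decided by deterministic Turing machines in polynomial time and in polynomial space. As in [PT], reductions must be computable in logarithmic space.

Let $L$ be in either class, and fix a one-tape machine that decides $L$ within the corresponding bound. We make the usual conventions. On input $x$ the head never leaves the cells $0,\dots,n-1$, where $n\ge 3$ is a fixed polynomial in $|x|$. Before entering its one accepting state, the machine erases its tape and returns to cell $0$. A halted configuration is its own successor.

A configuration is a word $u\in\Sigma^n$ over a fixed alphabet: $u_j$ records the content of cell $j$ and, if the head is there, the control state. The next symbol in a cell is determined by the present symbols in that cell and its two neighbors. Hence, for a fixed $f:\Sigma^3\to\Sigma$, the successor of $u$ is the word $F(u)$ given by

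$$F(u)_j=f(u_{j-1},u_j,u_{j+1}), \tag{1}$$

with cell numbers taken modulo $n$. We define $f$ arbitrarily on triples containing more than one head, so that (1) defines $F$ on all of $\Sigma^n$.

Let $a$ be the initial configuration on $x$, and $b$ the accepting configuration. Both are computable from $x$ in logarithmic space. For every $N$ at least equal to the running time,

$$x\in L\iff F^N(a)=b\iff F^N(a)_0=b_0. \tag{2}$$

The running time is less than $|\Sigma|^n$, because no configuration repeats before the machine halts.

*Markov Decision Processes.* We use the model of [PT]. A process has a finite set $S$ of states, an initial state $s_0$, and a nonempty finite set of decisions at each state. Decision $i$, taken in state $s$ at time $t$, costs $c(s,i,t)$ and leads to $s'$ with probability $p(s,s',i,t)$. The process is *stationary* when these numbers do not depend on $t$. All data are listed explicitly, as fractions of binary integers.

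The *finite horizon* cost is the sum of the costs at times $0,\dots,T$. For stationary processes we also consider the *discounted* cost, in which each time $t\ge0$ has weight $\beta^t$ for a given $\beta\in(0,1)$, and the long-run *average* cost per step. In each case the problem is to decide whether some policy has expected cost at most a given rational $B$.

A *partially observed* process comes with a partition $\Pi$ of $S$. At time $t$ the controller sees only the class $z_t\in\Pi$ that contains the state. The available decisions $D_z$ and the costs $c(z,i,t)$ depend on the state only through its class $z$. A policy $\delta$ assigns a decision $\delta(z_0,\dots,z_t)\in D_{z_t}$ to each sequence of observations. The *partially observed problem* is the finite horizon problem for these policies.

## 3. The fully observed problem.

The next result is the hardness part of [PT, Theorem 1]. There it is derived from the circuit value problem, with a separate modification for average cost. We use instead the familiar backward walk through a computation [CKS].

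THEOREM 1. *The fully observed problem is P-hard under each of the three criteria, already for stationary processes with costs $0$ and $1$ and with $B=0$.*

PROOF. Let $L\in\mathrm{P}$, and let $N$ be a polynomial bound on the running time. The states are the triples $(m,j,\sigma)$ with $0\le m\le N$, $0\le j<n$ and $\sigma\in\Sigma$. Call such a state *correct* if $F^m(a)_j=\sigma$. The initial state is $(N,0,b_0)$, which by (2) is correct iff $x\in L$.

A decision is a triple $(\sigma_{-1},\sigma_0,\sigma_1)\in\Sigma^3$. If $m>0$ and $f(\sigma_{-1},\sigma_0,\sigma_1)=\sigma$, the process *moves*, at no cost, to $(m-1,j+d,\sigma_d)$, with $d$ uniform in $\{-1,0,1\}$. Otherwise it stays where it is. Staying is free at the states $(0,j,a_j)$ and costs $1$ elsewhere. Take $T=N$ for the finite horizon, and any fixed $\beta$ for discounting. The process can be written down in logarithmic space.

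At a correct state with $m>0$, the decision $\sigma_d=F^{m-1}(a)_{j+d}$ moves only to correct states. At a correct state with $m=0$, staying is free. So if $x\in L$, nothing need ever be paid.

By (1), every move from an incorrect state leads to an incorrect state with probability at least $1/3$. There are at most $N$ moves. So if $x\notin L$, then under any policy, with probability at least $3^{-N}$, all visited states are incorrect and all but at most $N$ steps cost $1$. All three expected costs are then positive. ■

The matching upper bounds are the classical ones, by dynamic and linear programming [Pu, Kh]; for the finite horizon they assume, as in [PT], that the data are listed for each time step. We do not reprove them.

## 4. The partially observed problem.

THEOREM 2. *The partially observed problem is PSPACE-hard. Hardness holds already for stationary processes with $T<|S|$, three observation classes, costs $0$ and $1$, and $B=0$. Restricted to instances with $T<|S|$, stationary or not, the problem belongs to PSPACE.*

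PROOF. Let $L\in\mathrm{PSPACE}$, and for an input $x$ take $n,F,a,b$ as in §2. Put $k=n|\Sigma|$. Then $2^k\ge|\Sigma|^n$, so by (2), $x\in L$ iff $F^{2^k}(a)=b$.

*A game.* Start with the words $u=a$ and $v=b$. In each of $k$ rounds the controller names a word $w\in\Sigma^n$, and then a fair coin, tossed in public, decides whether $w$ replaces $u$ or $v$. The controller wins if $F(u)=v$ at the end.

From any pair $(u,v)$, with $r$ rounds left, the controller can make sure of winning iff $F^{2^r}(u)=v$. For $r=0$ this is the definition. For $r>0$, by induction, a sure win is possible iff some $w$ satisfies both $F^{2^{r-1}}(u)=w$ and $F^{2^{r-1}}(w)=v$, that is, iff $F^{2^r}(u)=v$. Thus the whole game can be won with certainty iff $x\in L$.

*The process.* We let a process run this game, while storing only the cells $j-1,j,j+1$ of each word, for a secret $j$. Its states are $s_0$ and the tuples

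$$(m,j,e,\bar u,\bar v,\bar w),\qquad 0\le m\le kn,\quad 0\le j<n,\quad e\in\{0,1\},\quad \bar u,\bar v,\bar w\in\Sigma^3 .$$

Here $m$ counts the symbols named so far, $e$ is the latest toss, and $\bar u,\bar v,\bar w$ are the stored cells of $u,v,w$. The set of decisions is always $\Sigma$.

From $s_0$, whatever the decision, the process draws $j$ uniformly, sets $m=e=0$, and stores the three cells of $u=w=a$ and of $v=b$. While $m<kn$, a decision $\sigma$ has the following effect, after which $m$ increases by one.

- The symbol $\sigma$ is written in cell $m\bmod n$ of $w$. (It is lost if that cell is not stored.)
- If $m\bmod n=n-1$, a fair coin gives a new value to $e$, and $\bar w$ is copied into $\bar u$ if $e=0$, and into $\bar v$ if $e=1$.

States with $m=kn$ are absorbing. Such a state is *bad* if $f(u_{j-1},u_j,u_{j+1})\ne v_j$. The bad states form one class of $\Pi$, with cost $1$. The other states form two classes according to the value of $e$, both with cost $0$; we put $s_0$ in the class $e=0$. The horizon is $T=kn+1$, the time at which $m$ reaches $kn$.

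This process is stationary, and $|S|=1+2n(kn+1)|\Sigma|^9>T$. A state consists of two counters of $O(\log n)$ bits and a bounded number of symbols, so the states, classes and transitions can be listed in logarithmic space.

*Its cost.* Before time $T$, the sequence of observations tells the controller exactly the time and the tosses made so far. Hence every policy spells out, $n$ symbols per round, a strategy for the game, and every strategy is spelled out by some policy.

Fix a policy, and let $u,v$ be the full words with which its strategy ends the game. They depend only on the tosses, and $j$ is uniform and independent of the tosses. Since writing and copying act on each cell separately, the state at time $T$ holds the cells $j-1,j,j+1$ of these words. By (1), the expected cost is therefore

$$\frac1n\,\mathbb E\,\bigl|\{\,j: F(u)_j\ne v_j\,\}\bigr| .$$

This is zero iff $F(u)=v$ for every sequence of tosses. So a policy of expected cost zero exists iff the game can be won with certainty, that is, iff $x\in L$. This proves hardness.

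*Membership.* Consider any instance with $T<|S|$, and let $z_0$ be the class of $s_0$. For a sequence $h=(z_0,i_0,\dots,z_T,i_T)$ with $z_t\in\Pi$ and $i_t\in D_{z_t}$, put

$$g(h)=\sum_{s_1\in z_1}\cdots\sum_{s_T\in z_T}\ \Bigl(\prod_{t=0}^{T-1}p(s_t,s_{t+1},i_t,t)\Bigr)\Bigl(\sum_{t=0}^{T}c(z_t,i_t,t)\Bigr). \tag{3}$$

The expected cost of a policy $\delta$ is the sum of $g(h)$ over all $z_1,\dots,z_T$, with $i_t=\delta(z_0,\dots,z_t)$. A policy consists of a first decision and, for each $z_1$, a freely chosen continuation, which affects only the terms with that $z_1$. The same holds at each later step. The optimal expected cost is therefore

$$\min_{i_0}\ \sum_{z_1}\ \min_{i_1}\ \cdots\ \sum_{z_T}\ \min_{i_T}\ g(h). \tag{4}$$

Evaluate (3) and (4) by $3T+1$ nested loops, each holding one index and one running sum or minimum. Every running value is a sum of at most $|S|^T$ terms of the form appearing in (3), at most one for each sequence of states. Let $q$ be the product of all denominators in the input, and $C$ the largest absolute value of a cost. Each term is an integer multiple of $q^{-(T+1)}$ and has absolute value at most $(T+1)C$. As $T<|S|$, every running value has polynomially many bits. So (4) can be computed exactly, and compared with $B$, in polynomial space. ■
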